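# Limits of Reformulation in Emergency Inventory Pre-Positioning: The Optimal Exponent for Fixed Budgets on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min-max robust model of Ni, Shu, and Song (2018) pre-positions relief inventory against uncertain demands, usable proportions, and road capacities, each with its own integer uncertainty budget. If the budgets are fixed and sum to $\Gamma\ge1$, their reformulation by scenario enumeration has size $O(|N|^{\Gamma+1})$ on a sparse network with node set $N$. We prove that this exponent is optimal. For every $\varepsilon\in(0,1)$, we construct networks of maximum degree three, not necessarily planar, on which every linear, second-order cone, or semidefinite formulation that represents the worst-case post-disaster cost of all plans has size at least $|N|^{\Gamma+1-\varepsilon}$. The bound needs no complexity assumption and allows $|N|^{1-\varepsilon}$ auxiliary binary variables. We also examine the three network conditions behind the known closed-form solutions. Together they give a formulation of linear size, while dropping any one of them restores the exponent of enumeration. Finally, under the randomized strong exponential time hypothesis, the exponent $\Gamma+1$ is also optimal for evaluating a single plan.

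**Keywords:** disaster relief; inventory pre-positioning; min-max robust optimization; extended formulation; lower bound

## 1 Introduction

A relief agency must place its inventory before it knows which communities will need help, which stocks will survive, and which roads will remain open. Ni, Shu, and Song (2018) model this decision as a two-stage min-max problem with three uncertainty budgets $\gamma_d$, $\gamma_\rho$, and $\gamma_u$. They list the extreme scenarios and attach a copy of the delivery problem to each. On a sparse network with fixed budgets, this gives $O(|N|^\Gamma)$ copies of size $O(|N|)$, where $\Gamma=\gamma_d+\gamma_\rho+\gamma_u$. Even for their recommended budgets, which all equal one, the size is of order $|N|^4$. They discard some of the scenarios by dominance, and it is natural to ask how much more can be saved.

Large savings are common in robust optimization. Bertsimas and Sim (2004) replace all the scenarios of a budgeted constraint by a system of linear size. Simchi-Levi et al. (2019) give conditions under which affine delivery rules are optimal for a pre-positioning problem. In the other direction, two-stage robust flow problems are NP-hard (Atamtürk and Zhang, 2007; see Poss et al., 2026, for the wider picture). NP-hardness, however, does not identify the best polynomial size when the budgets are fixed.

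Unconditional bounds on size come from the factorization approach of Yannakakis (1991), extended to semidefinite programs by Gouveia et al. (2013) and Fiorini et al. (2015). Lee et al. (2015) proved the first superpolynomial semidefinite bounds for explicit polytopes. Kothari and Lin (2026) and Pelleriti and Pokutta (2026a) obtained much stronger ones, and Hildebrand et al. (2017) and Cevallos et al. (2018) treated linear formulations with integer variables. These bounds leave at least a constant factor in the exponent undetermined, and our question concerns exactly that factor.

Sharp exponents are known for the *linear* formulations of some polytopes. The closest examples are the low-dimensional polytopes of Kwan et al. (2022), for which auxiliary variables save almost nothing, and the near-cubic bound of Pelleriti and Pokutta (2026b) for spanning trees. We know of no published result of this kind for a two-stage robust flow model.

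This paper makes three contributions, each for fixed budgets with $\Gamma\ge1$.

- **Enumeration has the optimal exponent on sparse networks** (Theorem 5). A formulation of the worst-case cost can require size $|N|^{\Gamma+1-\varepsilon}$, even with semidefinite constraints and $|N|^{1-\varepsilon}$ auxiliary binary variables. The bound accounts for both the number of scenarios and the size of each delivery problem. It holds when shortage is the only cost, and it persists if that cost is only approximated within a finite factor.

- **Each condition of the tractable special case is needed** (Theorem 6). The closed-form solutions of Ni et al. (2018) assume strong connectivity, unlimited link capacities, and free transportation. With any two of these conditions, the optimal exponent on sparse networks is still $\gamma_d+\gamma_\rho+1$ when $\gamma_u=0$.

- **The Benders subproblem has the same exponent** (Theorem 7). Under the randomized strong exponential time hypothesis, the worst-case shortage of a given plan cannot be computed in time $O(|N|^{\Gamma+1-\varepsilon})$.

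Section 2 states the model and defines its reformulations. Section 3 constructs the networks and derives the main bound. Section 4 treats the variants, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 Model Formulation

### 2.1 Min-Max Robust Model

The relief network has node set $N$ and directed link set $A$. A two-way *road* is a pair of opposite links. Before the disaster, the planner chooses facilities $\mathbf y$ and an inventory *plan* $\mathbf r$ subject to

$$\sum_{v\in N}r_v=R,\qquad 0\le r_v\le M_vy_v,\qquad y_v\in\{0,1\}\quad\forall v\in N.\tag{1}$$

The disaster determines the demands $\mathbf d$, the usable proportions $\boldsymbol\rho$, and the link capacities $\mathbf u$. With nonnegative unit costs $c_{vw}$ for transportation, $q_v^+$ for unused inventory, and $q_v^-$ for shortage, the post-disaster cost is

$$\begin{aligned}\mathcal Q(\mathbf r,\mathbf d,\boldsymbol\rho,\mathbf u)=\min\ &\sum_{(v,w)\in A}c_{vw}x_{vw}+\sum_{v\in N}(q_v^+z_v^++q_v^-z_v^-)\\ \text{s.t. }&\rho_vr_v+\sum_wx_{wv}-\sum_wx_{vw}-z_v^++z_v^-=d_v\quad\forall v\in N,\\&\mathbf 0\le\mathbf x\le\mathbf u,\quad\mathbf z^+,\mathbf z^-\ge\mathbf 0.\end{aligned}\tag{2}$$

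Every uncertain parameter has a lower bound, a most likely value, and an upper bound, marked by the superscripts $L$, $M$, and $U$. A deviation from the most likely value is measured as a fraction of the distance to the bound on the same side. If that distance is zero, no deviation on that side is allowed. The uncertainty sets $D$, $P$, and $U$ consist of the vectors within the bounds whose fractions sum to at most $\gamma_d$, $\gamma_\rho$, and $\gamma_u$, respectively. These budgets are nonnegative integers. Let

$$W(\mathbf r)=\max_{\mathbf d\in D,\ \boldsymbol\rho\in P,\ \mathbf u\in U}\mathcal Q(\mathbf r,\mathbf d,\boldsymbol\rho,\mathbf u).$$

With fixed costs $F_v$ and handling costs $h_v$, the robust model is

$$\min\Big\{\sum_{v\in N}(F_vy_v+h_vr_v)+W(\mathbf r):\ (\mathbf y,\mathbf r)\text{ satisfies (1)}\Big\}.\tag{3}$$

We call an instance *basic* if it has the following properties.

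- The network is connected and consists of at most $1.2|N|$ two-way roads, with at most three at each node.
- The only cost in (2) is shortage: $c_{vw}=0$, $q_v^+=0$, and $q_v^-=1$ throughout.
- The total supply and the demand and capacity data are polynomially bounded integers. The data for the proportions lie in $\{1/4,1/2\}$.

The density $1.2$ is the one used in the experiments of Ni et al. (2018).

### 2.2 Reformulations and Their Size

A *formulation of size $k$ with $b$ auxiliary binary variables* is a system of linear equations and one linear matrix inequality of order $k$ in variables $(\mathbf y,\mathbf r,\theta,\boldsymbol\xi,\boldsymbol\zeta)$. Here $\theta$ is real, $\boldsymbol\xi$ is a real vector of any length, and $\boldsymbol\zeta\in\{0,1\}^b$. The coefficients are arbitrary real numbers and may depend on the instance in any way. A system of $k$ linear inequalities is a special case, and so is a system of second-order cone constraints of total dimension $k$.

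Let $\widehat W(\mathbf y,\mathbf r)$ be the infimum of $\theta$ over the system for given $(\mathbf y,\mathbf r)$. We call the formulation

- *exact* if $\widehat W=W$,
- *additively accurate* if $|\widehat W-W|<1/4$,
- *multiplicatively accurate* if $W/\kappa\le\widehat W\le\kappa W$ for some finite $\kappa\ge1$,

in each case at all $(\mathbf y,\mathbf r)$ satisfying (1).

Scenario enumeration, as in models (17) and (18) of Ni et al. (2018), gives exact linear formulations with $b=0$. It uses at most $2^\Gamma\binom{|N|}{\gamma_d}\binom{|N|}{\gamma_\rho}\binom{|A|}{\gamma_u}$ copies of (2). For fixed budgets and $|A|=O(|N|)$, its size is therefore

$$O(|N|^{\Gamma+1}).\tag{4}$$

## 3 Analysis of the Reformulation Size

We build a network with $n$ regions and $\Gamma$ groups of $n$ risk areas. For a constant fraction of the ways to hit one area in each group, avoiding shortage imposes one linear inequality per region on the plan. We then show that these $\Omega(n^{\Gamma+1})$ inequalities have no much shorter description. Throughout, $[n]=\{1,\dots,n\}$.

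### 3.1 Spreading the Budgets over the Groups

If a budget exceeds one, the disaster can hit several areas of the same group. Areas that share depots are especially damaging when hit together. We therefore need the largest overlaps to occur between different groups, and we need them to occur often.

Fix an integer $m\ge2$ and let $p>\Gamma$ be a prime. Let $\mathcal P$ be the set of polynomials over $\mathbb F_p$ of degree less than $m$, and let $n=|\mathcal P|=p^m$. A pair $(i,s)\in[\Gamma]\times\mathcal P$ belongs to *group* $i$ and has the *curve*

$$\{(x,\ ix^m+s(x)):x\in\mathbb F_p\}\subseteq\mathbb F_p^2.$$

Put $\omega=\Gamma p-\binom\Gamma2m$. A tuple $\mathbf s\in\mathcal P^\Gamma$ is *tight* if the curves of $(1,s_1),\dots,(\Gamma,s_\Gamma)$ cover exactly $\omega$ points.

**Proposition 1** *The curves of any $\Gamma$ distinct pairs cover at least $\omega$ points, and more than $\omega$ points if two of the pairs belong to the same group. For fixed $\Gamma$ and $m$ and all sufficiently large $p$, at least $\delta n^\Gamma$ tuples are tight, where $\delta=\frac12(m!)^{-\binom\Gamma2}$.*

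The proof is in Appendix A.1. For two groups, this use of polynomials is due to Karthik and Manurangsi (2020). We need all $\binom\Gamma2$ overlaps to be extremal at once. From now on, $p$ is large enough for Proposition 1 to apply.

### 3.2 A General Transportation Network

Choose a finite nonempty set $E$ of *attributes*, a finite alphabet $\Sigma$, and maps $\phi_{ie}:\mathcal P\to\Sigma$ for $i\in[\Gamma]$ and $e\in E$. Write $\phi_e(\mathbf s)=(\phi_{1e}(s_1),\dots,\phi_{\Gamma e}(s_\Gamma))$. A *table* is a vector $\mathbf g\in[-1,1]^{[n]\times E\times\Sigma^\Gamma}$. Tables will parametrize inventory plans. Define

$$L_{\mathbf sj}(\mathbf g)=\sum_{e\in E}g_{j,e,\phi_e(\mathbf s)},\qquad \Pi(\mathbf g)=\max_{\mathbf s\text{ tight}}\ \sum_{j\in[n]}\max\{0,-L_{\mathbf sj}(\mathbf g)\}.\tag{5}$$

Table 1 describes a bipartite graph in which each depot can serve the areas adjacent to it. Its constants are

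$$\begin{gathered}K_1=2n|E||\Sigma|^\Gamma,\qquad K_2=(\Gamma|E|+1)K_1,\qquad K_0=\omega K_2+\Gamma|E|K_1,\\ G=K_0+K_1,\qquad K_3=\Gamma G-K_0.\end{gathered}$$

Table 1: Depots and areas of the transportation network

| Depot | Supply |
|---|---|
| central depot | $K_3$ |
| point depot, one for each point of $\mathbb F_p^2$ | $K_2$ |
| attribute depot $(i,e,\alpha)\in[\Gamma]\times E\times\Sigma$ | $K_1$ |
| regional depot $j\in[n]$ | $\lvert E\rvert$ |
| spare depot | $\sum_{j,e,\mathbf a}(1-g_{je\mathbf a})$ |

| Area | Net demand | Adjacent depots |
|---|---|---|
| risk area $(i,s)\in[\Gamma]\times\mathcal P$ | $G$ if hit, $0$ otherwise | central depot; points on its curve; $(i,e,\phi_{ie}(s))$ for all $e$ |
| ordinary area $(j,e,\mathbf a)\in[n]\times E\times\Sigma^\Gamma$ | $1-g_{je\mathbf a}$ | regional depot $j$; $(i,e,a_i)$ for all $i$ |
| junction | $0$ | all depots |

The junction makes the graph connected, and the spare depot will keep the total inventory constant. An ordinary area adds to the shortage only if all of its attribute depots are exhausted. This way of expressing a conjunction by a cut goes back to the selection problem of Rhys (1970).

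**Proposition 2** *Suppose that a set $T$ of at most $\Gamma$ risk areas is hit. If $T=\{(i,s_i):i\in[\Gamma]\}$ for a tight tuple $\mathbf s$, the least unmet demand is $\sum_j\max\{0,-L_{\mathbf sj}(\mathbf g)\}$. Otherwise it is zero.*

The proof is in Appendix A.2.

### 3.3 Building the Relief Network

Replace each vertex of the bipartite graph by a path of two-way roads, with three nodes for each incident edge. Call one end of the path its *main node*. Replace each edge by a *cross road* between the two paths, so that no node meets two cross roads and no main node meets any. Join a new *pendant node* by a two-way road to the main node of each risk area.

All most likely proportions equal $1/2$. We define the plan $\mathbf r(\mathbf g)$ by its most likely usable stock $r_v/2$.

- The main node of a depot holds the supply in Table 1.
- The main node of an ordinary area has demand $2$ and usable stock $1+g_{je\mathbf a}$.
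- The main node of a risk area has demand $2G$. Its pendant node has usable stock $2G$.

All other demands and stocks are zero. Each group receives one type of uncertainty.

- In $\gamma_d$ groups, the demand of each risk area can rise from $2G$ to $3G$.
- In $\gamma_\rho$ groups, the proportion at each pendant node can fall from $1/2$ to $1/4$.
- In $\gamma_u$ groups, the capacity of the link leaving each pendant node can fall from $2G$ to $G$.

All other parameters are certain. We use three versions of the cross roads. Unless stated otherwise, links are free and uncapacitated, $q_v^+=0$, and $q_v^-=1$.

**(I) Capacitated.** Cross roads are two-way, with capacity $K_4=\Gamma G+K_1$ in each direction. For each cross road, we add $K_4$ to the demand at the main node of its depot and $K_4$ to the usable stock at the main node of its area.

**(II) One-way.** Cross roads lead only from the depot to the area.

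**(III) Costly.** Cross roads are two-way with unit transportation cost, and $q_v^-=2$.

In each version, $\mathbf r(\mathbf g)$ is nonnegative and affine in $\mathbf g$, and its total does not depend on $\mathbf g$. We take this total as $R$ and set $M_v=R$. Thus the instance does not depend on $\mathbf g$, and $(\mathbf 1,\mathbf r(\mathbf g))$ satisfies (1) for every table. In version (I), the remaining links receive capacity $R$, which does not change $\mathcal Q$.

**Proposition 3** *For fixed $\Gamma$, the network has $|N|=\Theta(np+n|E||\Sigma|^\Gamma)$ nodes and maximum degree three, and version (I) is basic. For every table $\mathbf g$,*

$$W(\mathbf r(\mathbf g))=\lambda(\mathbf g)+\Pi(\mathbf g),$$

*where $\lambda=0$ in versions (I) and (II), and $\lambda(\mathbf g)=\Gamma G+\sum_{j,e,\mathbf a}(1-g_{je\mathbf a})$ in version (III).*

The proof is in Appendix A.3.

### 3.4 Bounding the Size

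Let $\ell\ge2$ and $t=2\ell-1$. For $\mathbf z\in\{-1,1\}^t$, put

$$f(\mathbf z)=(z_1+\dots+z_t)^2-\tfrac12.$$

Since $t$ is odd, $\frac12\le f\le t^2$. For a finite set $\Omega$, a sign matrix $\sigma\in\{-1,1\}^{[n]\times\Omega}$, and $C\subseteq\Omega$, let $\sigma_{jC}$ denote the entries in row $j$ and the columns of $C$.

**Proposition 4** *There is $c>0$, depending only on $\ell$, with the following property. Let $\mathcal C$ be a nonempty family of $t$-element subsets of $\Omega$, any two of which share fewer than $\ell$ elements. Let $Y$ contain more than a fraction $e^{-cn}$ of all sign matrices. Suppose that positive semidefinite matrices of order $k$ satisfy*

$$\operatorname{tr}(\mathbf A_{Cj}\mathbf B_\sigma)=f(\sigma_{jC})\qquad\forall C\in\mathcal C,\ j\in[n],\ \sigma\in Y.$$

*Then $k(\log_22k)^\ell\ge c\,n|\mathcal C|$.*

Diagonal matrices achieve $k=n|\mathcal C|$, so the bound is sharp up to logarithmic factors. The proof, in Appendix A.4, follows the strategy of Lee et al. (2015): replace one factor by the square of a low-degree matrix polynomial, and test it against the functional of Grigoriev (2001). Their Theorem 1.8 loses more than a factor of two in the exponent. We avoid that loss by normalizing the average of the $\mathbf A_{Cj}$ and discarding those of large trace. A concentration argument over the $n$ rows lets $Y$ be exponentially small, which is what accommodates binary variables.

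**Theorem 5** *Fix nonnegative integers $\gamma_d,\gamma_\rho,\gamma_u$ with sum $\Gamma\ge1$, and fix $\varepsilon\in(0,1)$. There are basic instances with these budgets and arbitrarily large $|N|$ on which every exact formulation with at most $|N|^{1-\varepsilon}$ auxiliary binary variables has size at least*

$$|N|^{\Gamma+1-\varepsilon}.$$

*The same holds with "exact" replaced by "additively accurate" or "multiplicatively accurate."*

The proof is in Appendix A.5. Together with (4), the theorem determines the exponent. For the budgets $\gamma_d=\gamma_\rho=\gamma_u=1$, it is four.

The use of certain parameters in the construction is inessential for exact formulations. Raise all demands by $\eta>0$, and move every bound that equals its most likely value outward by $\eta$. As $\eta\to0$, the uncertainty sets converge to the original ones. Since $\mathcal Q$ is continuous and the plans are bounded, $W$ changes by less than $1/4$ for small $\eta$. An exact formulation of the perturbed instance is then additively accurate for the original one, so the bound applies to it.

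## 4 Model Variants

### 4.1 Relaxing the Special Case

Theorem 5 of Ni et al. (2018) gives closed-form solutions for the deprivation cost. Its assumptions on the network are that (i) it is strongly connected, (ii) its links are uncapacitated, and (iii) transportation is free.

**Theorem 6** *Let $\gamma_u=0$.*

*(a) If (i), (ii), and (iii) hold, there is an exact linear formulation of size $O(|N|)$ without auxiliary binary variables, for any penalties and any $\gamma_d$ and $\gamma_\rho$.*

*(b) Fix $\gamma_d$ and $\gamma_\rho$ with sum $\Gamma\ge1$, and fix $\varepsilon\in(0,1)$. For any two of the three conditions, there are arbitrarily large instances satisfying both on which every exact formulation with at most $|N|^{1-\varepsilon}$ auxiliary binary variables has size at least $|N|^{\Gamma+1-\varepsilon}$. These instances have maximum degree three, $q_v^+=0$, and a uniform shortage penalty.*

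The proof is in Appendix A.6. Part (a) combines the pooling argument of Ni et al. (2018) with the dualization of Bertsimas and Sim (2004) and is included for contrast.

### 4.2 Evaluating a Given Plan

Benders decomposition does not write down a full formulation. Instead, it repeatedly evaluates $W(\mathbf r)$ for the current plan. On a basic instance with an integer plan, one evaluation amounts to $O(|N|^\Gamma)$ maximum flow problems. The algorithm of Chen et al. (2022) solves them in total time $|N|^{\Gamma+1+o(1)}$.

The randomized strong exponential time hypothesis (cf. Impagliazzo and Paturi, 2001) states that for every $\eta>0$ there is a clause width for which satisfiability on $\nu$ variables has no bounded-error algorithm running in time $O(2^{(1-\eta)\nu})$.

**Theorem 7** *Assume this hypothesis, and fix budgets with $\Gamma\ge1$ and $\varepsilon\in(0,1)$. No bounded-error algorithm decides in time $O(|N|^{\Gamma+1-\varepsilon})$ whether $W(\mathbf r)=0$ for a given basic instance and integer plan. The same lower bound holds for computing the optimal value of (3).*

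The proof is in Appendix A.7. It splits the variables into blocks as in Pătraşcu and Williams (2010). Abboud et al. (2018) and Krauthgamer and Trabelsi (2018) give related conditional bounds for computing many maximum flows in one network.

## 5 Conclusions

For fixed budgets on sparse networks, the reformulation of Ni et al. (2018) has the best possible exponent. In the worst case, each additional unit of any of the three budgets costs a factor of almost $|N|$. Semidefinite constraints and $|N|^{1-\varepsilon}$ auxiliary binary variables do not remove this cost. A smaller exponent therefore requires further structure in the instance or a weaker notion of accuracy than those of Section 2.2.

Our bounds are asymptotic and do not predict running times on networks as small as the Yushu case. We have not shown that the hard networks can be made planar, and we have not determined the exponent for dense networks or for budgets that grow with $|N|$. The unconditional bounds concern formulations that represent the cost of all plans. Methods that solve (3) for a single cost vector are covered only by the conditional Theorem 7.

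## Appendix A. Proofs

All expectations are over uniform distributions.

### A.1 Proof of Proposition 1

*Proof:* The polynomials of two distinct pairs differ by a nonzero polynomial of degree at most $m$, and of degree at most $m-1$ if the pairs share a group. These degrees bound the number of common points of the two curves. The union of $\Gamma$ curves has at least $\Gamma p$ points minus the sum of the pairwise intersection sizes. This proves the first claim. Moreover, $\mathbf s$ is tight whenever every two of its curves meet in exactly $m$ points and no point lies on three of them.

For $s\in\mathcal P$, let $\mu(s)$ be the number of $\mathbf x\in\mathbb F_p^m$ with $\prod_{l=1}^m(X-x_l)=X^m+s(X)$. Then $0\le\mu\le m!$ and $\mathbb E\mu=1$.

Every nontrivial Fourier coefficient of $\mu$ on the additive group $\mathcal P$ has the form $\mathbb E_{\mathbf x}\exp(2\pi\sqrt{-1}\,\Lambda(\mathbf x)/p)$. Here $\Lambda=\sum_{l=1}^m\alpha_le_l$ is a nonzero combination of the elementary symmetric polynomials. It is affine in $x_1$, with slope $\sum_l\alpha_le_{l-1}(x_2,\dots,x_m)$. The slope is a nonzero polynomial of degree less than $m$, so by the Schwartz–Zippel lemma it vanishes with probability at most $m/p$. When it does not vanish, the average over $x_1$ is zero. Hence the Fourier coefficient has modulus at most $m/p$.

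For $i<i'$, put $\mu_{ii'}=\mu\big((s_i-s_{i'})/(i-i')\big)$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\big|\mathbb E\big[(\mu_{ii'}-1)\,\psi(s_i)\,\psi'(s_{i'})\big]\big|\le\frac mp\max|\psi|\max|\psi'|\tag{6}$$

for all real functions $\psi$ and $\psi'$ on $\mathcal P$.

Let $Z=\prod_{i<i'}\mu_{ii'}$, and replace its factors by $1$ one at a time. Once all coordinates other than $s_i$ and $s_{i'}$ are fixed, the factors other than $\mu_{ii'}$ form a product $\psi(s_i)\psi'(s_{i'})$ of bounded functions. By (6), each replacement changes the expectation by $O(1/p)$. Thus $\mathbb EZ=1+O(1/p)$, and

$$\Pr[Z>0]\ge(m!)^{-\binom\Gamma2}-O(1/p).$$

If $Z>0$, the difference of any two of the polynomials $iX^m+s_i$ has $m$ roots in $\mathbb F_p$, counted with multiplicity. Since $m\ge2$, a given difference has a multiple root at a given $x$ with probability $p^{-2}$. Three given curves also meet above a given $x$ with probability $p^{-2}$. By the union bound, these degeneracies have total probability $O(1/p)$. Every other tuple with $Z>0$ is tight. □

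### A.2 Proof of Proposition 2

*Proof:* For a set $X$ of areas, let $\operatorname{def}(X)$ be its net demand minus the supply of all depots adjacent to it. By the max-flow min-cut theorem (cf. Gale, 1957), the least unmet demand is $\max_X\operatorname{def}(X)$, where $\operatorname{def}(\emptyset)=0$.

Removing an area of zero demand does not decrease $\operatorname{def}$. We may therefore assume that $X$ consists of a set $T'\subseteq T$ and some ordinary areas. The ordinary areas have total net demand at most $K_1$. There are four cases.

1. If $T'=\emptyset$ and $X\ne\emptyset$, then $X$ is adjacent to an attribute depot. Hence $\operatorname{def}(X)\le K_1-K_1=0$.

2. If $1\le|T'|<\Gamma$, then $X$ is adjacent to the central depot. Hence $\operatorname{def}(X)\le(\Gamma-1)G+K_1-K_3=0$.

3. If $|T'|=\Gamma$ and $T'$ does not arise from a tight tuple, then by Proposition 1 it is adjacent to at least $\omega+1$ point depots. Hence
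$$\operatorname{def}(X)\le\Gamma G+K_1-K_3-(\omega+1)K_2=K_0+K_1-(\omega+1)K_2=0.$$

4. Otherwise $T'=T$ arises from a tight tuple $\mathbf s$. The depots adjacent to $T$ supply $K_3+\omega K_2+\Gamma|E|K_1=\Gamma G$, which is exactly the demand of $T$.

In the last case, an ordinary area $(j,e,\mathbf a)$ with $\mathbf a\ne\phi_e(\mathbf s)$ brings in a further attribute depot and forces $\operatorname{def}(X)\le0$. The areas $(j,e,\phi_e(\mathbf s))$ bring in only the regional depot $j$. Their net demands are nonnegative, so for each $j$ it is best to take all of them or none. Taking all of them contributes

$$\sum_{e\in E}\big(1-g_{j,e,\phi_e(\mathbf s)}\big)-|E|=-L_{\mathbf sj}(\mathbf g).$$

The choices for different $j$ are independent, which gives the formula. □

### A.3 Proof of Proposition 3

*Proof:* By Table 1, the bipartite graph is connected and has $J=\Theta(np+n|E||\Sigma|^\Gamma)$ edges. The relief network has $6J+\Gamma n$ nodes and at most $7J+\Gamma n\le1.2|N|$ roads. Each node meets at most three roads, and all data are polynomial in $J$. This proves the structural claims.

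For fixed $\mathbf r$, the function $\mathcal Q$ is convex in $(\mathbf d,\boldsymbol\rho,\mathbf u)$, so its maximum is attained at a vertex of $D\times P\times U$. Each of the three sets is an affine image of a polytope $\{\mathbf 0\le\boldsymbol\eta\le\mathbf 1:\sum_l\eta_l\le\gamma\}$, whose vertices are binary. It therefore suffices to consider scenarios in which the parameters of a set $T$ of risk areas deviate fully and no others deviate. Every such $T$ has at most $\Gamma$ elements, and every set with one area from each group occurs.

Contract each path to a single vertex, which does not change $\mathcal Q$. A pendant node delivers as much of its usable stock as its link allows, at no cost, and can discard the rest. For each type of uncertainty, a risk area together with its pendant node thus has net demand $G$ if it lies in $T$, and $0$ otherwise. Apart from the additions in version (I), the net demands and supplies are now those of Table 1. Let $\Pi_T$ be the unmet demand given by Proposition 2.

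In version (II), $\mathcal Q=\Pi_T$ by definition.

In version (I), the max-flow min-cut theorem shows that $\mathcal Q$ is the maximum, over vertex sets $X$, of the net demand of $X$ minus the capacity entering $X$. Let $w(X)$ be the net demand according to Table 1, with supplies counted negatively. Let $\operatorname{in}(X)$ count the edges that have only their area in $X$, and let $\operatorname{out}(X)$ count those that have only their depot in $X$. The value of $X$ is

$$w(X)+K_4\big(\operatorname{out}(X)-\operatorname{in}(X)\big)-K_4\big(\operatorname{out}(X)+\operatorname{in}(X)\big)=w(X)-2K_4\operatorname{in}(X).$$

Since $w(X)\le K_4$, this value is negative unless $X$ contains every depot adjacent to its areas. Further depots cannot increase it. The maximum is therefore the largest deficiency in Appendix A.2, and again $\mathcal Q=\Pi_T$.

In version (III), a unit of net demand costs $1$ if it is served from an adjacent depot, at least $3$ if it is served from another depot, and $2$ if it is unmet. Hence

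$$\mathcal Q=|T|G+\sum_{j,e,\mathbf a}(1-g_{je\mathbf a})+\Pi_T.$$

In all three versions, the maximum over $T$ is attained at a tight tuple. This gives the stated value of $W$. □

### A.4 Proof of Proposition 4

We use two published results.

**(G)** (Grigoriev, 2001; see also Laurent, 2003, and Lee et al., 2015, Section 5.1.) For $t=2\ell-1\ge3$, there is a symmetric function $\Delta:\{-1,1\}^t\to\mathbb R$ such that $\mathbb E\Delta=1$, $\mathbb E[\Delta(\mathbf z)(z_1+\dots+z_t)^2]=0$, and $\mathbb E[\Delta\,\pi^2]\ge0$ for every real polynomial $\pi$ of degree less than $\ell$.

**(M)** (McDiarmid, 1989.) If $Z$ is a function of $n$ independent variables and changing one of them changes $Z$ by at most $a$, then $\Pr[Z\le\mathbb EZ-\eta]\le\exp(-2\eta^2/(na^2))$ for all $\eta>0$.

*Proof:* Let $K=\max|\Delta|$. By (G), $\mathbb E[\Delta f]=-1/2$. Matrix norms below are Frobenius norms.

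**Step 1: Normalization.** Let $\bar{\mathbf A}=\mathbb E_{C,j}\mathbf A_{Cj}$, which is nonzero. Compressing all matrices to its range preserves the traces and does not increase $k$, so we may assume that it is invertible. Replace $\mathbf A_{Cj}$ by $\bar{\mathbf A}^{-1/2}\mathbf A_{Cj}\bar{\mathbf A}^{-1/2}$ and $\mathbf B_\sigma$ by $\bar{\mathbf A}^{1/2}\mathbf B_\sigma\bar{\mathbf A}^{1/2}$. Then $\mathbb E_{C,j}\mathbf A_{Cj}=\mathbf I$.

Let $\chi_{Cj}=1$ if $\operatorname{tr}\mathbf A_{Cj}\le2k$, and $\chi_{Cj}=0$ otherwise. Markov's inequality gives $\mathbb E_{C,j}\chi_{Cj}\ge1/2$. For every sign matrix $\sigma$, whether in $Y$ or not, define

$$\mathbf H(\sigma)=\mathbb E_{C,j}\big[\chi_{Cj}\,\Delta(\sigma_{jC})\,\mathbf A_{Cj}\big].$$

Its entries have degree at most $t$ in $\sigma$, and $-K\mathbf I\preceq\mathbf H(\sigma)\preceq K\mathbf I$.

**Step 2: $\mathbf H$ often has a negative eigenvalue.** Let

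$$\mathcal B=\{\mathbf B\succeq0:\ \mathbb E_C\operatorname{tr}(\mathbf A_{Cj}\mathbf B)\le t^2\ \ \forall j\in[n]\}.$$

This set contains every $\mathbf B_\sigma$ with $\sigma\in Y$, and each of its members has trace at most $t^2$. Define

$$\Phi(\sigma)=\max_{\mathbf B\in\mathcal B}\big(-\operatorname{tr}(\mathbf H(\sigma)\mathbf B)\big),\qquad\Psi(\sigma)=-\mathbb E_{C,j}\big[\chi_{Cj}\,\Delta(\sigma_{jC})f(\sigma_{jC})\big].$$

Then $\mathbb E\Psi\ge1/4$. For $\sigma\in Y$, we have $\Psi(\sigma)=-\operatorname{tr}(\mathbf H(\sigma)\mathbf B_\sigma)\le\Phi(\sigma)$.

By the definition of $\mathcal B$, changing one row of $\sigma$ changes $\operatorname{tr}(\mathbf H(\sigma)\mathbf B)$ by at most $2Kt^2/n$ for every $\mathbf B\in\mathcal B$. It therefore changes $\Phi$ by at most this amount. The same bound holds for $\Psi$.

Suppose that $\mathbb E\Phi\le1/8$. Applying (M) to $\Psi-\Phi$, with the rows as the independent variables, gives

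$$\Pr[\sigma\in Y]\le\Pr[\Psi-\Phi\le0]\le\exp\big(-n/(512K^2t^4)\big).$$

For $c\le1/(512K^2t^4)$, this contradicts the assumption on $Y$. Hence $\mathbb E\Phi>1/8$.

Let $\Lambda(\sigma)=\max\{0,-\lambda_{\min}(\mathbf H(\sigma))\}$ and $\beta=1/(16Kt^2)$. Since $\Phi\le t^2\Lambda$, we have $\mathbb E\Lambda\ge2\beta K$. As $\Lambda\le K$, it follows that

$$\Pr[\Lambda\ge\beta K]\ge\beta.\tag{7}$$

**Step 3: A low-degree witness.** Let $\mathbf T=\mathbf I-\mathbf H/K\succeq0$ and $a_l=\mathbb E\operatorname{tr}(\mathbf T^l)$. Then $a_0=k$, and (7) gives $a_l\ge\beta(1+\beta)^l$. By the Cauchy–Schwarz inequality, $a_l^2\le a_{l-1}a_{l+1}$, so the ratios $a_{l+1}/a_l$ are nondecreasing. Consequently,

$$\frac{a_{2\nu+1}}{a_{2\nu}}\ge\Big(\frac{a_{2\nu}}{a_0}\Big)^{1/(2\nu)}\ge(1+\beta)\Big(\frac\beta k\Big)^{1/(2\nu)}\ge1+\frac\beta2$$

for some positive integer $\nu=O(\log_22k)$, where the constant depends only on $\ell$.

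The symmetric matrix $\mathbf F=\mathbf T^\nu$ has entries of degree at most $\nu t$. It satisfies $\mathbb E\|\mathbf F\|^2=a_{2\nu}$ and

$$\mathbb E\operatorname{tr}(\mathbf H\mathbf F^2)=K(a_{2\nu}-a_{2\nu+1})\le-\tfrac12K\beta\,a_{2\nu}.\tag{8}$$

**Step 4: The opposite estimate.** Write the multilinear expansion $\mathbf F=\sum_S\widehat{\mathbf F}_S\,\sigma^S$, where $S\subseteq[n]\times\Omega$ and $|S|\le\nu t$. Call $S$ *heavy* for $(C,j)$ if it contains at least $\ell$ elements of $\{j\}\times C$.

Fix $(C,j)$ and split $\mathbf F=\mathbf F'+\mathbf F''$, where $\mathbf F''$ collects the heavy terms. Let $V_{Cj}=\mathbb E_\sigma\|\mathbf A_{Cj}^{1/2}\mathbf F\|^2$, and define $V'_{Cj}$ and $V''_{Cj}$ in the same way from $\mathbf F'$ and $\mathbf F''$. By orthogonality, $V_{Cj}=V'_{Cj}+V''_{Cj}$.

When the signs outside $\{j\}\times C$ are fixed, each entry of $\mathbf A_{Cj}^{1/2}\mathbf F'$ has degree less than $\ell$ in $\sigma_{jC}$. Thus (G) gives $\mathbb E_\sigma[\Delta(\sigma_{jC})\|\mathbf A_{Cj}^{1/2}\mathbf F'\|^2]\ge0$. Expanding the square and applying the Cauchy–Schwarz inequality, we obtain

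$$\mathbb E_\sigma\big[\Delta(\sigma_{jC})\|\mathbf A_{Cj}^{1/2}\mathbf F\|^2\big]\ge-K\Big(2\sqrt{V'_{Cj}V''_{Cj}}+V''_{Cj}\Big)\ge-3K\sqrt{V_{Cj}V''_{Cj}}.\tag{9}$$

The normalization gives $\mathbb E_{C,j}V_{Cj}=a_{2\nu}$. If $\chi_{Cj}=1$, then $\mathbf A_{Cj}\preceq2k\mathbf I$, and so $V''_{Cj}\le2k\sum_{S\text{ heavy}}\|\widehat{\mathbf F}_S\|^2$.

Each $\ell$-element subset of $S$ lies in at most one set $\{j\}\times C$. Hence $S$ is heavy for at most $(\nu t)^\ell$ pairs, and Parseval's identity yields

$$\mathbb E_{C,j}\big[\chi_{Cj}V''_{Cj}\big]\le\frac{2k(\nu t)^\ell}{n|\mathcal C|}\,a_{2\nu}.$$

Multiply (9) by $\chi_{Cj}$, average over $(C,j)$, and apply the Cauchy–Schwarz inequality once more. This gives

$$\mathbb E\operatorname{tr}(\mathbf H\mathbf F^2)\ge-3K\Big(\frac{2k(\nu t)^\ell}{n|\mathcal C|}\Big)^{1/2}a_{2\nu}.$$

Comparison with (8) shows that $k(\nu t)^\ell\ge\beta^2n|\mathcal C|/72$. The claim follows for sufficiently small $c$. □

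### A.5 Proof of Theorem 5

*Proof:* We treat all three versions of the network together. Version (I) gives the theorem.

**Step 1: The instance.** Fix $m\ge2$ with $m/(m+2\Gamma)>1-\varepsilon/(\Gamma+1)$. Let $\ell=m\Gamma$ and $t=2\ell-1$, and let $p>t$ be a large prime. Regard $[t]$ as a subset of $\mathbb F_p$. Choose

$$E=[t]^2\setminus\{(1,1)\},\qquad\Sigma=\mathbb F_p^2,\qquad\phi_{i,(x,x')}(s)=(s(x),s(x')).$$

By Proposition 3, $|N|=\Theta(p^{m+2\Gamma})$. The choice of $m$ gives, for some $\varepsilon'>0$ and as $p\to\infty$,

$$|N|^{1-\varepsilon}=o(n),\qquad|N|^{\Gamma+1-\varepsilon}=O(n^{\Gamma+1-\varepsilon'}).\tag{10}$$

**Step 2: The test plans.** Let $\Omega=[t]\times\mathbb F_p$. For $\mathbf s\in\mathcal P^\Gamma$, put

$$P_{\mathbf s}(X)=\sum_{i=1}^\Gamma X^{m(i-1)}s_i(X),\qquad C_{\mathbf s}=\{(x,P_{\mathbf s}(x)):x\in[t]\}.$$

Distinct tuples give distinct polynomials of degree less than $\ell$, so their sets share fewer than $\ell$ elements. Let $\mathcal C=\{C_{\mathbf s}:\mathbf s\text{ tight}\}$. By Proposition 1, $|\mathcal C|\ge\delta n^\Gamma$.

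For a sign matrix $\sigma$, define a table $\mathbf g^\sigma$ as follows. If $e=(x,x')$ and $\mathbf a=((\alpha_i,\alpha_i'))_{i\in[\Gamma]}$, then $g^\sigma_{je\mathbf a}$ is the product of the entries of $\sigma$ in row $j$ and the two columns

$$\Big(x,\ \sum_ix^{m(i-1)}\alpha_i\Big)\qquad\text{and}\qquad\Big(x',\ \sum_i(x')^{m(i-1)}\alpha_i'\Big).$$

For $\mathbf a=\phi_e(\mathbf s)$, these columns are $(x,P_{\mathbf s}(x))$ and $(x',P_{\mathbf s}(x'))$. Summing over all $e\in[t]^2$ would give the square of the sum of $\sigma_{jC_{\mathbf s}}$, and the omitted term equals $1$. Therefore

$$L_{\mathbf sj}(\mathbf g^\sigma)+\tfrac12=f(\sigma_{jC_{\mathbf s}}).\tag{11}$$

Since $f\ge1/2$, we have $\Pi(\mathbf g^\sigma)=0$ for every $\sigma$.

**Step 3: Fixing the binary variables.** Suppose that a formulation has size $k<|N|^{\Gamma+1-\varepsilon}$ and $b\le|N|^{1-\varepsilon}$. If it is additively accurate, which includes the exact case, set $\tau=1/4$. If it is multiplicatively accurate for version (I), set $\tau=1/(2\kappa)$. In both cases, Proposition 3 gives the following implications for every table $\mathbf g$:

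$$\Pi(\mathbf g)=0\ \Longrightarrow\ \widehat W(\mathbf 1,\mathbf r(\mathbf g))<\lambda(\mathbf g)+\tau,\tag{12}$$

$$\widehat W(\mathbf 1,\mathbf r(\mathbf g))\le\lambda(\mathbf g)+\tau\ \Longrightarrow\ \Pi(\mathbf g)\le\tfrac12.\tag{13}$$

By (12), each $\sigma$ admits a feasible point of the formulation with $\mathbf y=\mathbf 1$, $\mathbf r=\mathbf r(\mathbf g^\sigma)$, and $\theta\le\lambda(\mathbf g^\sigma)+\tau$. Some value $\boldsymbol\zeta^*$ of the binary vector serves a set $Y$ containing at least a fraction $2^{-b}$ of all $\sigma$. By (10), $2^{-b}>e^{-cn}$ for large $p$, where $c$ is the constant of Proposition 4.

Substitute $\mathbf y=\mathbf 1$, $\mathbf r=\mathbf r(\mathbf g)$, and $\boldsymbol\zeta=\boldsymbol\zeta^*$ in the formulation. Add the constraints $-\mathbf 1\le\mathbf g\le\mathbf 1$ and $\theta\le\lambda(\mathbf g)+\tau$. The resulting set $\mathcal Z$ of points $\mathbf w=(\mathbf g,\theta,\boldsymbol\xi)$ is defined by linear equations and a matrix inequality $\mathbf M(\mathbf w)\succeq0$ of order $k+O(|N|)$.

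For every $\sigma\in Y$, this set contains a point $\mathbf w_\sigma$ with table $\mathbf g^\sigma$. By (5) and (13), the affine function $L_{\mathbf sj}+\frac12$ is nonnegative on $\mathcal Z$ for every tight $\mathbf s$ and every $j$.

**Step 4: Factorization.** This step is the standard duality argument (Gouveia et al., 2013; Fiorini et al., 2015). Take $\mathbf w^\circ$ in the relative interior of $\mathcal Z$, and let $V$ be the range of $\mathbf M(\mathbf w^\circ)$. For any $\mathbf w\in\mathcal Z$, the point $\mathbf w^\circ+\eta(\mathbf w^\circ-\mathbf w)$ lies in $\mathcal Z$ for small $\eta>0$. Hence $\mathbf M(\mathbf w)\preceq(1+1/\eta)\mathbf M(\mathbf w^\circ)$, and the range of $\mathbf M(\mathbf w)$ lies in $V$. By linearity, the latter holds on the whole affine hull of $\mathcal Z$.

Within that hull, $\mathcal Z$ is therefore defined by the restriction of the matrix inequality to $V$, which is strictly feasible. By strong duality, every affine function that is nonnegative on $\mathcal Z$ agrees there with $\operatorname{tr}(\mathbf A\mathbf M(\mathbf w))+a$ for some $\mathbf A\succeq0$ and $a\ge0$.

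Apply this to each function $L_{\mathbf sj}+\frac12$ with $\mathbf s$ tight. Set $\mathbf A_{C_{\mathbf s}j}=\operatorname{diag}(\mathbf A,a)$ and $\mathbf B_\sigma=\operatorname{diag}(\mathbf M(\mathbf w_\sigma),1)$. These matrices have order $k'=k+O(|N|)$, and by (11) they satisfy the hypothesis of Proposition 4. Thus

$$k'(\log_22k')^\ell\ge c\,\delta\,n^{\Gamma+1}.$$

On the other hand, $\Gamma+1-\varepsilon>1$ and (10) give $k'=O(n^{\Gamma+1-\varepsilon'})$. This is a contradiction for large $p$. □

### A.6 Proof of Theorem 6

*Proof:* (a) Let $q^\pm=\min_vq_v^\pm$. Any surplus or deficit can be moved for free to the node where it is cheapest. Hence $\mathcal Q=\max\{q^-w,\,-q^+w\}$, where $w=\sum_v(d_v-\rho_vr_v)$.

Let $\bar d$ and $\underline d$ be the largest and smallest total demands in $D$. Let $\psi^-(\mathbf r)$ be the sum of the $\gamma_\rho$ largest numbers $(\rho_v^M-\rho_v^L)r_v$, and define $\psi^+(\mathbf r)$ likewise from the numbers $(\rho_v^U-\rho_v^M)r_v$. Then

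$$W(\mathbf r)=\max\Big\{q^-\big(\bar d-\boldsymbol\rho^M\!\cdot\mathbf r+\psi^-(\mathbf r)\big),\ q^+\big(\boldsymbol\rho^M\!\cdot\mathbf r+\psi^+(\mathbf r)-\underline d\big)\Big\}.$$

By linear programming duality, the sum of the $\gamma_\rho$ largest of nonnegative numbers $a_v$ equals

$$\min\Big\{\gamma_\rho\pi+\sum_v\pi_v:\ \pi+\pi_v\ge a_v,\ \pi_v\ge0\ \ \forall v\in N,\ \ \pi\ge0\Big\}.$$

Using this for $\psi^-$ and $\psi^+$ expresses $\theta\ge W(\mathbf r)$ with $O(|N|)$ inequalities.

(b) When $\gamma_u=0$, version (I) satisfies (i) and (iii), version (II) satisfies (ii) and (iii), and version (III) satisfies (i) and (ii). Appendix A.5 proves the bound for exact formulations of all three. □

### A.7 Proof of Theorem 7

*Proof:* Suppose that such an algorithm exists. Fix $m\ge2$ and $\eta>0$ with

$$(1+1/m)(\Gamma+1-\varepsilon)\le(1-\eta)(\Gamma+1).$$

Take a formula in conjunctive normal form with $\nu$ variables and any fixed clause width. It has polynomially many distinct clauses. Split its variables into blocks $0,1,\dots,\Gamma$ of size at most $\lceil\nu/(\Gamma+1)\rceil$. By Bertrand's postulate, there is a prime $p$ with

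$$2^{\lceil\nu/(\Gamma+1)\rceil}\le n=p^m=O(2^{\nu/(\Gamma+1)}).$$

Map $[n]$ onto the assignments of block $0$. For each $i\in[\Gamma]$, map $\mathcal P$ onto the assignments of block $i$ by an independent uniformly random translation of $\mathcal P$ followed by a fixed surjection.

Let $E$ consist of the clauses and one further element $*$, and let $\Sigma=\{0,1\}$. For a clause $e$, set $\phi_{ie}(s)=1$ if the assignment of block $i$ given by $s$ satisfies $e$, and $\phi_{ie}(s)=0$ otherwise. Set $g_{je\mathbf a}=1$ if $\mathbf a=\mathbf 0$ and the assignment given by $j$ does not satisfy $e$, and $g_{je\mathbf a}=0$ otherwise. Finally, set $\phi_{i*}=0$ and $g_{j*\mathbf a}=-1$.

Then $L_{\mathbf sj}(\mathbf g)+1$ is the number of clauses violated by the assignment given by $(j,\mathbf s)$. If the formula is unsatisfiable, $\Pi(\mathbf g)=0$. If it is satisfiable, fix a satisfying assignment and preimages of its blocks under the fixed surjections. The tuple that the translations send to these preimages is uniform in $\mathcal P^\Gamma$. It is tight with probability at least $\delta$, and in that case $\Pi(\mathbf g)\ge1$.

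Version (I) has $|N|=O(n^{1+1/m})$ nodes and can be built in nearly linear time. The plan $\mathbf r(\mathbf g)$ is integral, and $W(\mathbf r(\mathbf g))=\Pi(\mathbf g)$ by Proposition 3. A constant number of repetitions therefore decides satisfiability with bounded error in time

$$O\big(n^{(1+1/m)(\Gamma+1-\varepsilon)}\big)=O\big(2^{(1-\eta)\nu}\big).$$

Since $\eta$ does not depend on the clause width, this contradicts the hypothesis.

For the last claim, set $F_v=h_v=0$ and $M_v=r_v(\mathbf g)$. Then $\mathbf r(\mathbf g)$ is the only feasible plan, and the optimal value of (3) is $W(\mathbf r(\mathbf g))$. □
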